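# Limits of subspace acceleration in Gauss-Newton methods for image registration

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how much can be gained by changing the subspace over which the two-step method of Chen, Grapiglia, Yuan and Zhang minimizes the Gauss-Newton model. Consider a nondegenerate minimizer near which exact Gauss-Newton steps are accepted with unit length. Under a nonresonance condition, we find the best linear rate that can be secured from all nearby starting points, as an explicit function of the spectrum of the Gauss-Newton iteration matrix. If the largest eigenvalue is $\rho>0$ and all smaller ones have modulus below $\rho^2$, the best rate is $\rho^2$. For other spectra it can be much smaller, and even zero. We also construct registration problems with $O(\log(1/\epsilon))$ unknowns on which every choice of subspaces needs $\Omega(\epsilon^{-2})$ iterations on the finest level to reduce the gradient norm to $\epsilon$. These problems use piecewise affine elements, exact integration, and a diffusion or linear elastic regularizer.

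**Keywords** Image registration · Gauss-Newton method · Subspace methods · Optimal convergence rate · Worst-case complexity

## 1 Introduction

To register two images is to deform one of them, the template $T$, until it resembles the other, the reference $R$. In the variational approach [9], one looks for a displacement $u$ of a domain $\Omega\subset\mathbb R^2$ that minimizes

$$J(u)=\frac12\int_\Omega\big(T(x+u(x))-R(x)\big)^2dx+\frac\lambda2\int_\Omega|Bu|^2dx, \tag{1}$$

where $\lambda>0$ and $B$ is a differential operator. Folding is prevented by requiring $\det(I+\nabla u)>0$. The discretized problem is commonly solved by the Gauss-Newton method on a hierarchy of meshes.

Chen, Grapiglia, Yuan and Zhang [4] follow each Gauss-Newton step by a second step, which minimizes the new Gauss-Newton model over the span of the gradient and an L-BFGS direction. They use a similar step to initialize each level. In their two-dimensional experiments, the second step saves about a quarter of the iterations. They prove that $O(\epsilon^{-2})$ iterations suffice to reach a point that has gradient norm at most $\epsilon$ or lies within $\epsilon$ of the boundary of the feasible set. They end by proposing the study of other subspaces. This raises two questions. How fast does the method become with the best subspaces? Can a good choice of subspaces, together with the special form of (1), lower the exponent two?

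For the plain Gauss-Newton method, the local rate is classically the spectral radius $\rho$ of the iteration matrix [1]. We know of no corresponding result for the best second step. As for the exponent two, it is essentially sharp for steepest descent [3], and it is optimal for first-order methods in high dimension [2]. Recent work extends the latter result to sufficiently large fixed dimensions [10, 13] and to methods of Gauss-Newton type [11]. These oracle bounds cover wide classes of algorithms, but their objectives are not registration energies. They leave open whether (1) is easier.

In this paper, we answer both questions for methods that minimize the Gauss-Newton model over subspaces. The subspaces may have any dimension and may be chosen with full knowledge of the problem.

Our first result concerns a nondegenerate minimizer near which exact unit steps are accepted. Call a positive eigenvalue $\tau$ of the iteration matrix a *barrier* if all smaller eigenvalues have modulus less than $\tau^2$. From an open set of starting points, no subspaces give a rate better than the square of the largest barrier (Theorem 1). Under a nonresonance condition, this rate is attained with one-dimensional subspaces (Theorem 2). The two theorems also settle the case without barriers.

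Our second result concerns (1) with piecewise affine elements, exact integration and a first-order regularizer. We show that, with one fixed template, the reference can be chosen so that $J$ coincides near zero with any polynomial in a large class. This yields problems with $O(\log(1/\epsilon))$ unknowns on which all four multilevel methods of [4], with any subspaces, need $\Omega(\epsilon^{-2})$ iterations (Theorem 3).

Several ideas come from elsewhere. Quadratic constraints are a standard tool in the analysis of algorithms [8]. Invariant cones under a spectral gap are central to the theory of inertial manifolds [12], where fast decay by transfer between modes is also known when the gap fails [5]. Our optimal rate is a stabilization radius in the sense of Jungers and Mason [7], and we use a compactness and concatenation argument similar to theirs. The polynomial in Theorem 3 is a complex version of Nesterov's Chebyshev-Rosenbrock function, whose descent paths were shown by Jarre [6] to need exponentially many segments.

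Section 2 describes the algorithm and determines its optimal local rate. Section 3 constructs the registration problems. Section 4 states the conclusions and the questions left open.

## 2 Optimization methods

In this section, $J$ is a differentiable function on an open feasible set $X\subset\mathbb R^n$, and $H(u)$ is a symmetric positive-definite approximation of its Hessian, called the Gauss-Newton matrix. Norms are Euclidean.

### 2.1 Two-step Gauss-Newton algorithm with arbitrary subspaces

For a subspace $S\subset\mathbb R^n$, define the *subspace step*

$$d_S(u)=\arg\min_{d\in S}\ \nabla J(u)^\top d+\tfrac12d^\top H(u)d .$$

Write $H=H(u)$, and let $P$ be the orthogonal projector onto $H^{1/2}S$. Then $d=d_S(u)$ satisfies

$$d=-H^{-1/2}PH^{-1/2}\nabla J(u),\qquad \nabla J(u)^\top d=-d^\top Hd. \tag{2}$$

Every orthogonal projector arises from some $S$. Moreover, the step does not change if $S$ is replaced by the span of $d$.

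**Algorithm 1** (Two-step method with arbitrary subspaces)

**Step 0** Choose $u_0\in X$ and $\eta\in(0,1/2)$, and let $k=0$.

**Step 1** Let $d_k=-H(u_k)^{-1}\nabla J(u_k)$. Put $\hat u_k=u_k+t_kd_k$, where $t_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $\hat u_k\in X$ and $J(\hat u_k)\le J(u_k)+\eta t_k\nabla J(u_k)^\top d_k$.

**Step 2** Choose any subspace $S_k$, and let $\hat d_k=d_{S_k}(\hat u_k)$.

**Step 3** Take $u_{k+1}=\hat u_k+\hat d_k$ if this point is feasible and has a lower value than $\hat u_k$. Otherwise, take $u_{k+1}=\hat u_k$. Increase $k$ and repeat from Step 1.

The Gauss-Newton method is the case $S_k=\{0\}$. Algorithm 3 of [4] is the case in which $S_k$ is spanned by the gradient and the L-BFGS direction.

### 2.2 Convergence analysis

Let $u^*\in X$ be a critical point, and put

$$H_*=H(u^*),\qquad M=H_*^{-1/2}\nabla^2J(u^*)H_*^{-1/2},\qquad G=I-M .$$

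The symmetric matrix $G$ is the Gauss-Newton iteration matrix. We denote its spectral radius by $\rho$ and its largest eigenvalue by $a_{\max}$. We use two assumptions.

**A1** Near $u^*$, the function $J$ is $C^2$ and $H$ is continuous. The eigenvalues of $G$ lie in $(-1+2\eta,1)$.

**A2** There are no eigenvalues $a>0$ and $b$ of $G$ with $|b|=a^2$.

Since $\eta=10^{-4}$ in [4], A1 is only slightly stronger than the classical condition $\rho<1$. The nonresonance condition A2 is not needed for the lower bound.

Recall that an eigenvalue $\tau>0$ is a *barrier* if every eigenvalue $b<\tau$ satisfies $|b|<\tau^2$. In particular, the smallest eigenvalue is a barrier whenever it is positive. Define

$$r_*=\begin{cases}\tau_*^2&\text{if barriers exist and }\tau_*\text{ is the largest one},\\ a_{\max}^2&\text{if }a_{\max}<0,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

We measure the speed of a sequence by

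$$\underline r=\liminf_{k\to\infty}\|u_k-u^*\|^{1/k},\qquad \overline r=\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}.$$

The first lemma reduces Algorithm 1 to a linear recursion controlled by projectors. Let $g(u)=H_*^{-1/2}\nabla J(u)$ and $z_k=g(\hat u_k)$. Let $P_k$ be the projector associated with $S_k$ at $\hat u_k$, and put

$$F(P)=G^2P+G(I-P).$$

**Lemma 1** *Under A1, there is $C>0$ such that, if $u_k$ is close enough to $u^*$, then $t_k=1$, $u_{k+1}=\hat u_k+\hat d_k$, and*

$$\|u_{k+1}-u^*\|\le C\|z_k\|\le C^2\|u_k-u^*\|. \tag{4}$$

*Moreover, as $u_k\to u^*$ and uniformly in $S_k$,*

$$z_{k+1}=F(P_k)z_k+o(\|z_k\|). \tag{5}$$

*Proof* By A1, we have $0\prec\nabla^2J(u^*)\prec2(1-\eta)H_*$. Hence $\|g(u)\|$ is comparable to $\|u-u^*\|$ near $u^*$. For $d=d_S(u)$, formula (2) gives $H_*^{1/2}d=-Pg(u)+o(\|g(u)\|)$, uniformly in $S$. Thus, for $u$ near $u^*$, the segment from $u$ to $u+d$ is feasible. For some point $\tilde u$ on it,

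$$J(u+d)-J(u)=-d^\top H(u)d+\tfrac12d^\top\nabla^2J(\tilde u)d\le-\eta\,d^\top H(u)d=\eta\nabla J(u)^\top d .$$

So the unit step passes the test in Step 1, and every nonzero second step passes the test in Step 3. Also,

$$g(u+d)=(I-MP)g(u)+o(\|g(u)\|).$$

This gives (4). Applying it with $P=P_k$ and then with $P=I$ gives (5), because $G(I-MP)=F(P)$. □

Next, we construct quadratic forms that behave monotonically for every choice of subspace. Call $s>0$ *separating* if one of the following holds:

(i) every eigenvalue $a$ of $G$ satisfies either $|a|<s$ or $a>\sqrt s$;

(ii) every eigenvalue $a$ of $G$ satisfies $a<-\sqrt s$.

For such $s$, let $W=(G^3-s^2I)^{-1}$. Define $Q_s(z)=z^\top Wz$ in case (i) and $Q_s(z)=-z^\top Wz$ in case (ii).

**Lemma 2** *Assume A1, and let $s$ be separating. There is $\delta>0$ such that, for $u_k$ close enough to $u^*$ and every $S_k$,*

$$Q_s(z_{k+1})\ge s^2Q_s(z_k)+\delta\|z_k\|^2. \tag{6}$$

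*Proof* Given $z$ and $P$, put $p=Pz$ and $q=z-p$, so that $z^+=F(P)z=G^2p+Gq$. In the expansion of $(z^+)^\top Wz^+-s^2z^\top Wz$, the mixed term is

$$2p^\top(G^3-s^2I)Wq=2p^\top q=0.$$

Therefore,

$$(z^+)^\top Wz^+-s^2z^\top Wz=p^\top(G^4-s^2I)Wp+q^\top(G^2-s^2I)Wq .$$

The two matrices on the right have the eigenvalues

$$\frac{a^4-s^2}{a^3-s^2}\qquad\text{and}\qquad\frac{a^2-s^2}{a^3-s^2}.$$

In case (i), the numbers $a^2,a^3,a^4$ lie strictly on the same side of $s^2$, so all these quotients are positive. In case (ii), we have $a^3<0<s^2<a^4<a^2$, so all are negative. Since $\|p\|^2+\|q\|^2=\|z\|^2$, in both cases

$$Q_s(z^+)\ge s^2Q_s(z)+2\delta\|z\|^2$$

for some $\delta>0$ independent of $P$. The remainder in (5) changes the left side by $o(\|z_k\|^2)$, which proves (6). □

Inequality (6) gives local convergence and prevents the rate from being a separating number.

**Lemma 3** *Assume A1, and let $u_0$ be close enough to $u^*$. For every choice of subspaces, the following hold.*

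*(a) We have $u_k\to u^*$ and $\overline r\le\rho$. Moreover, $\|z_k\|\le C'\|z_j\|$ for $k\ge j$, with $C'$ independent of the sequence.*

*(b) For each separating $s$, either $\underline r>s$ or $\overline r<s$. The first alternative holds if $Q_s(z_0)>0$ and $u_0$ lies in a neighborhood of $u^*$ that depends on $s$.*

*Proof* Fix $s\in(\rho,1)$. It is separating, and $-Q_s$ is positive-definite. By (6), we have $-Q_s(z_{k+1})\le s^2(-Q_s(z_k))$. By (4) and induction, the iterates stay in the neighborhood where (6) holds, and $\|z_k\|\le C's^{k-j}\|z_j\|$. For any other $s\in(\rho,1)$, the same argument applies from some index on. This proves (a).

For (b), note that by (4) the rates $\underline r$ and $\overline r$ can be computed from $\|z_k\|$. Inequality (6) holds for all $k\ge k_0$, and $k_0=0$ if $u_0$ is close enough to $u^*$. Write $Q_k=Q_s(z_k)$. Since $|Q_k|\le\|W\|\|z_k\|^2$, there is $\delta'\in(0,s^2)$ with

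$$Q_{k+1}\ge s^2Q_k+\delta'|Q_k|\qquad(k\ge k_0).$$

If $Q_k>0$ for some $k\ge k_0$, then $Q_{j+1}\ge(s^2+\delta')Q_j>0$ for all $j\ge k$, and so $\underline r>s$. Otherwise, $|Q_{k+1}|\le(s^2-\delta')|Q_k|$ for all $k\ge k_0$. In that case (6) gives $\delta\|z_k\|^2\le s^2|Q_k|$, and so $\overline r<s$. □

We can now prove the lower bound.

**Theorem 1** *Assume A1. There is a nonempty open cone $\mathcal C$ such that, if $u_0-u^*\in\mathcal C$ is small enough, every sequence generated by Algorithm 1 converges to $u^*$ and satisfies*

$$\liminf_{k\to\infty}\|u_k-u^*\|^{1/k}\ge r_* .$$

*Proof* Convergence follows from Lemma 3, so we may assume $r_*>0$. There is $s_0\in(0,r_*)$ such that every $s\in[s_0,r_*)$ is separating. Indeed, if barriers exist, take $s_0$ larger than the moduli of all eigenvalues below $\tau_*$, so that (i) holds. If $a_{\max}<0$, then (ii) holds for all $s\in(0,r_*)$.

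Let $v$ be an eigenvector for $\tau_*$ in the first case and for $a_{\max}$ in the second. Then $Q_{s_0}(v)>0$, and $GMv$ is a nonzero multiple of $v$. With $e=u_0-u^*$, the proof of Lemma 1 gives

$$z_0=GMH_*^{1/2}e+o(\|e\|).$$

Hence $Q_{s_0}(z_0)>0$ for all small $e$ in a narrow open cone around $H_*^{-1/2}v$. By Lemma 3(b), we have $\underline r>s_0$, and $\underline r$ is not separating. Thus $\underline r\ge r_*$. □

*Remark 1* Suppose that $\rho$ itself is a barrier. Then $r_*=\rho^2$, which is the rate of two Gauss-Newton steps per iteration. From the starting points of Theorem 1, no subspaces can more than halve the asymptotic number of iterations per digit. When $G\succeq0$ and $\rho>0$, this happens as soon as the next distinct eigenvalue $\rho_2$ satisfies $1-\rho_2\ge2(1-\rho)$.

### 2.3 Optimal subspaces

Since $d_S$ is a projection of the Gauss-Newton step, one might expect $\rho^2$ to be a lower bound for every spectrum. However, a projection can move the error from a slow eigenvector to a faster one. We say that $z$ can be *steered* to $z'$ if $z'=F(P_k)\cdots F(P_1)z$ for finitely many orthogonal projectors.

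**Lemma 4** *Let $n=2$ and $G=\operatorname{diag}(a,b)$, with $|a|,|b|<1$.*

*(a) If $a<0$, or if $a>0$ and $|b|>a^2$, every vector can be steered to one whose first coordinate is zero.*

*(b) If $a<0<b$, every vector $(x,0)$ can be steered to the origin.*

*Proof* Let $z=(x,y)$. As $P$ varies, the reflected vector $w=(I-2P)z$ covers the circle $\|w\|=\|z\|$. The coordinates of $F(P)z$ are

$$x^+=\tfrac a2\big[(1+a)x+(1-a)w_1\big],\qquad y^+=\tfrac b2\big[(1+b)y+(1-b)w_2\big].$$

Put $\kappa_a=(1+a)/(1-a)$, and define $\kappa_b$ likewise. The choice $w_1=-\kappa_ax$ gives $x^+=0$, and it is available whenever

$$\kappa_a|x|\le\|z\|. \tag{7}$$

If $a<0$, then $\kappa_a<1$ and (7) always holds.

Now let $a>0$, $|b|>a^2$ and $x\neq0$. Choose $\zeta\in(a^2,\min\{a,|b|\})$. Then $\zeta=\frac a2[(1+a)+(1-a)\theta]$ for some $\theta\in(-1,1)$. Take

$$w_1=\theta x,\qquad w_2=\pm\sqrt{y^2+(1-\theta^2)x^2},$$

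with the sign chosen so that $w_2y\ge0$. This gives $x^+=\zeta x$ and $|y^+|>|b||y|$. Under repetition, $|y|/|x|$ becomes positive and then grows at least by the factor $|b|/\zeta>1$ at each step. So (7) eventually holds, which proves (a).

For (b), we have $\kappa_a<1<\kappa_b$. Put

$$\chi(x,y)=(\kappa_a^2-1)x^2+(\kappa_b^2-1)y^2.$$

If $\chi(z)=0$, the choice $w=-(\kappa_ax,\kappa_by)$ is available and sends $z$ to the origin. Start from $z=(x,0)$ with $x\ne0$. The choice $w=z$ leads to $(ax,0)$, where $\chi<0$. A choice with $w_1=-\kappa_ax$ leads to the second axis, where $\chi\ge0$. Since the circle is connected, some $w$ leads to a zero of $\chi$. □

**Lemma 5** *Assume A1 and A2. Every $z\in\mathbb R^n$ can be steered into the span of the eigenvectors of $G$ whose eigenvalues satisfy $a^2\le r_*$.*

*Proof* Work in an orthonormal eigenbasis. Lemma 4 applies to any pair of coordinates if we extend its projectors by zero. A coordinate outside the pair is then only multiplied by its eigenvalue, so it stays zero if it was zero.

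Go through the positive eigenvalues in decreasing order. If the current eigenvalue $a$ is not a barrier, A2 provides an eigenvalue $b<a$ with $|b|>a^2$. By Lemma 4(a), we can annihilate the coordinates belonging to $a$, one at a time, by pairing each with a coordinate belonging to $b$. If we arrive at $\tau_*$, we stop, since all remaining eigenvalues have modulus at most $\tau_*$.

If there is no barrier, this procedure annihilates all coordinates with positive eigenvalues. When $a_{\max}>0$, pair each coordinate having a negative eigenvalue with a coordinate belonging to $a_{\max}$, and apply Lemma 4(b). The resulting vector lies in $\ker G$. When $a_{\max}\le0$, use Lemma 4(a) in the same way to annihilate all coordinates with eigenvalues below $a_{\max}$. The resulting vector lies in the eigenspace of $a_{\max}$, and $a_{\max}^2=r_*$. □

The next theorem shows that the bound in Theorem 1 is exact.

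**Theorem 2** *Assume A1 and A2. For every $u_0$ close enough to $u^*$, there are subspaces $S_k$ of dimension at most one for which Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}\le r_* .$$

*Proof* By the observations after (2), it suffices to prescribe the projectors $P_k$. Fix $s\in(r_*,1)$. Given a unit vector $z$, apply Lemma 5 and then use $F(I)=G^2$ repeatedly. This produces a *block* of $k\ge1$ projectors with

$$\|F(P_k)\cdots F(P_1)z\|<s^k.$$

The same block works for nearby unit vectors. By compactness, finitely many blocks, of length at most $k(s)$, serve the whole unit sphere with a uniform positive margin. By (5), whenever the current iterate is close enough to $u^*$, one of these blocks gives

$$\|z_{j+k}\|\le s^k\|z_j\|,\qquad1\le k\le k(s). \tag{8}$$

Now take a sequence $s_i\downarrow r_*$ in $(r_*,1)$, and begin with $P_k=0$. For $i=1,2,\dots$ in turn, switch to the blocks for $s_i$ at the end of a block, once two conditions hold: the iteration index exceeds $i\,k(s_i)$, and the iterates are so close to $u^*$ that (8) is available for $s_i$ from then on. By Lemma 3(a), each switch occurs after finitely many iterations.

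Let $j_1<j_2<\cdots$ be the ends of the blocks. By (8), we have $\limsup_h\|z_{j_h}\|^{1/j_h}\le r_*$. By construction, $j_{h+1}/j_h\to1$. Since $\|z_k\|\le C'\|z_{j_h}\|$ for $k\ge j_h$, the same bound holds for the whole sequence. □

*Remark 2* The optimal rate is a discontinuous function of the spectrum. For the eigenvalues
$$0.9,\quad0.8,\quad0.7,\quad0.5,\quad0.3,\quad0.1,$$
we have $r_*=0.81$. If $0.8$ is replaced by $0.82$, the only barrier is $0.1$, and $r_*=0.01$. In both cases, the choice $S_k=\mathbb R^n$ has worst-case rate $0.81$.

*Remark 3* The subspaces in Theorem 2 are built from the eigenvectors of $G$, so the theorem does not supply a practical rule. The rate $r_*$ may also appear only after a long transient. Let $J$ be quadratic, $H$ constant and $G\succeq0$, and write $\|d\|_H^2=d^\top Hd$. Each step $d$ lowers $J$ by at least $\frac12\|d\|_H^2$. An initial error of unit $H$-norm in the slowest mode has optimality gap $\frac12(1-\rho)$. By the Cauchy-Schwarz inequality, $k$ iterations travel at most $\sqrt{2k(1-\rho)}$ in this norm. Halving the error thus requires $k\ge1/(8(1-\rho))$, whatever the subspaces.

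## 3 Worst-case registration problems

We now return to the functional (1). We show that the phenomena of Section 2 occur for pairs of images, and that no subspaces improve the exponent in the complexity bound of [4].

### 3.1 Multilevel discretization

Take the finest mesh width as the unit of length, so that $\Omega=(0,m)^2$ with $m=2^N$ and $N\ge2$. The mesh of level $l\le N$ consists of squares of side $2^{N-l}$, each cut along its diagonal parallel to $(1,1)$. Let $\mathcal V_l$ be the space of continuous piecewise affine displacements on this mesh that vanish on $\partial\Omega$. As in [4, Section 2.1], the objective on level $l$ is the restriction of $J$ to $\mathcal V_l$. Prolongation is the inclusion $\mathcal V_l\subset\mathcal V_{l+1}$.

We identify $u\in\mathcal V_N$ with its values $u(\nu)$ at the interior nodes, so that $n=2(m-1)^2$. We write $\|u\|_\infty=\max_\nu|u(\nu)|$. The set $X$ consists of the displacements with $\det(I+\nabla u)>0$ on every triangle, and $\Gamma(u)$ is the distance from $u$ to the complement of $X$.

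We fix $\lambda>0$ and an operator $Bu=B_1\partial_1u+B_2\partial_2u$ with constant matrices $B_1,B_2$, such that $Bu=0$ implies $u=0$ for displacements vanishing on $\partial\Omega$. The diffusion and linear elastic regularizers have this form. The Gauss-Newton matrix is given by

$$v^\top H(u)v=\int_\Omega\big(\nabla T(x+u(x))\cdot v(x)\big)^2dx+\lambda\int_\Omega|Bv|^2dx. \tag{9}$$

A *subspace sequence* is any sequence in $\mathcal V_N$ of the form

$$v_0=0,\qquad v_{k+1}=v_k+t_kd_{S_k}(v_k),\qquad t_k\in[0,1],\quad S_k\subset\mathcal V_N. \tag{10}$$

*Remark 4* In this discretization, the four multilevel methods of [4] (Algorithms 2, 5, 6 and 7 there) generate subspace sequences. The Gauss-Newton direction on level $l$ corresponds to $S_k=\mathcal V_l$. The second steps and the corrections of the initial points are subspace steps by definition. Truncated preconditioned conjugate gradients started from zero are also covered, with $S_k$ a Krylov subspace.

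### 3.2 Construction of the images

We fix a smooth $\mathbb Z^2$-periodic template $T$ with the following properties on each triangle $K$ of the finest mesh. Here $o_K$ is the lower left corner of the square containing $K$.

**T1** $T=1$ in a neighborhood of $\partial K$.

**T2** For each multi-index $|\alpha|\le4$, there is a disc $D_\alpha\subset K$ on which $T(y)=(y-o_K)^\alpha$.

**T3** $\int_K(T^2-1)\,dy=0$.

To obtain $T$, choose fifteen disjoint small closed discs inside each of the two triangles of the unit square, and blend the monomials with the constant 1. The result takes values in $[0,1]$. On a further disc where it equals 1, replace it by $\sqrt{1+t\varphi}$, where $\varphi\ge0$ is a bump function and $t\ge0$ is chosen to give T3.

Let $D'_\alpha$ be the disc concentric with $D_\alpha$ and of half its radius. By periodicity, there is $\sigma\in(0,1)$, independent of $m$, such that every $u$ in

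$$\mathcal B=\{u\in\mathcal V_N:\|u\|_\infty\le4\sigma\}$$

has the following properties, where $y(x)=x+u(x)$:

- $u\in X$;
- $y(D'_\alpha)\subset D_\alpha$ for all the discs;
- for each $K$, the triangles $y(K)$ and $K$ have the same intersection with the support of $T^2-1$.

There are constants $h_0,h_1>0$, independent of $m$ and $R$, such that

$$h_0I\preceq H(u)\preceq h_1I\qquad(u\in\mathcal B). \tag{11}$$

The upper bound follows directly from (9). For the lower bound, $\nabla T(y(x))$ equals $(1,0)$ on $D'_{(1,0)}$ and $(0,1)$ on $D'_{(0,1)}$. The $L^2$ norm of an affine function on either disc controls its values at the vertices of $K$.

Call a polynomial on $\mathcal V_N$ *admissible* if it is a sum of terms

$$f_\nu(u(\nu))\qquad\text{and}\qquad\nabla f_{\nu\nu'}(u(\nu))\cdot u(\nu'), \tag{12}$$

one for each interior node $\nu$ and one for each ordered pair of adjacent interior nodes. Here $f_\nu$ and $f_{\nu\nu'}$ are polynomials on $\mathbb R^2$ of degree at most four. For example, $u(\nu)^\top Au(\nu')$ has this form when $A$ is symmetric. The next lemma shows that every admissible polynomial is a registration energy on $\mathcal B$.

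**Lemma 6** *For every admissible $\Psi$, there is a smooth reference $R$ such that $J-\Psi$ is constant on $\mathcal B$. If the coefficients in (12) are bounded independently of $m$, then so are $R$ and each of its derivatives.*

*Proof* Let $u\in\mathcal B$. Since $y$ is affine on $K$, property T3 gives

$$\int_K\big(T(y(x))^2-1\big)dx=\frac1{\det\nabla y}\int_{y(K)}(T^2-1)\,dy=0.$$

Hence, on $\mathcal B$,

$$J(u)=\text{const}-\int_\Omega R(x)T(x+u(x))\,dx+\frac\lambda2\int_\Omega|Bu|^2dx. \tag{13}$$

The last term is admissible. Indeed, if $\phi_\nu$ are the nodal basis functions, its matrix has the blocks

$$A_{\nu\nu'}=\frac\lambda2\sum_{i,j}B_i^\top B_j\int_\Omega\partial_i\phi_\nu\,\partial_j\phi_{\nu'}\,dx.$$

These vanish unless the nodes are equal or adjacent. For functions in $H_0^1(\Omega)$, the integral is symmetric in $i,j$, by integration by parts and density. Thus each block is symmetric.

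By (13), it remains to represent each term in (12) as $\int R(x)T(x+u(x))\,dx$. Fix a triangle $K$, a point $\xi\in K$ and a multi-index $|\alpha|\le4$. Choose $\psi\in C_c^\infty(D'_\alpha)$ such that $\int\psi f=f(\xi)$ for all polynomials $f$ of degree at most four. A nonnegative bump function times a suitable polynomial has this property, because the weighted Gram matrix of the monomials is invertible. Since $u$ is affine on $K$, property T2 gives

$$\int\psi(x)T(x+u(x))\,dx=\int\psi(x)\big(x+u(x)-o_K\big)^\alpha dx=\big(\xi-o_K+u(\xi)\big)^\alpha .$$

Let $\mathcal P_K$ be the span of these functions of $u|_K$. It is finite-dimensional, and it contains $f(u(\xi))$ for all $\xi\in K$ and all $f$ of degree at most four. It therefore also contains their derivatives with respect to $\xi$. Differentiating at a vertex $\nu$ in the direction of another vertex $\nu'$ gives

$$\nabla f(u(\nu))\cdot\big(u(\nu')-u(\nu)\big)\in\mathcal P_K.$$

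Adding the nodal term $\nabla f(u(\nu))\cdot u(\nu)$ gives the second expression in (12).

Finally, assign each term in (12) to one triangle containing its nodes. For each of the two triangles of the unit square, fix a basis of $\mathcal P_K$ and smooth functions representing it. Use their translates on the other triangles. Each triangle receives a bounded number of terms, which gives the bounds on $R$. □

As a first application, we obtain registration problems with prescribed slow modes.

**Corollary 1** *For any $a,b\in(-1+2\eta,1)$, there is a smooth reference for which $u^*=0$ is a critical point satisfying A1, and $G$ has the eigenvalues $a,b,0,\dots,0$.*

*Proof* Fix an interior node $\nu$, and let $Z$ be the corresponding $2\times2$ diagonal block of $H(0)^{-1}$. Let $E$ be the matrix whose only nonzero block is $E_{\nu\nu}=Z^{-1/2}\operatorname{diag}(a,b)Z^{-1/2}$. By (9), the blocks of $H(0)$ are symmetric, couple only equal or adjacent nodes, and do not depend on $R$. So Lemma 6 applies to $\Psi(u)=\frac12u^\top(H(0)-E)u$. Then $G=H(0)^{-1/2}EH(0)^{-1/2}$, whose nonzero eigenvalues are those of $Z^{1/2}E_{\nu\nu}Z^{1/2}$. □

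For $a>0$, these problems have optimal rate $a^2$ if $|b|<a^2$, optimal rate $b^2$ if $a^2<b<a$, and optimal rate zero if $b<-a^2$.

### 3.3 Complexity analysis

Theorem 1 of [4] assumes a Lipschitz gradient, a compact level set and uniform spectral bounds on the Gauss-Newton matrices. It bounds the number of iterations before $\|\nabla J\|\le\epsilon$ or $\Gamma\le\epsilon$ by a constant times $(J(u_0)-J_{low})\epsilon^{-2}$, where $J_{low}$ is a lower bound for $J$. The problems below satisfy these hypotheses with uniform constants.

**Theorem 3** *In the setting of Section 3.1, let $T$ be the template of Section 3.2. There are constants $\epsilon_0,c,C>0$, depending only on $T$, $\lambda$ and $B$, with the following property. Whenever $2^{-n/2}\le\epsilon\le\epsilon_0$, there is a smooth reference $R$ such that:*

*(a) $R$ and each of its derivatives are bounded independently of $n$ and $\epsilon$. The gradient $\nabla J$ is $C$-Lipschitz on $\mathbb R^n$, and the level sets of $J$ are compact.*

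*(b) Every subspace sequence satisfies, for all $k$,*
$$h_0I\preceq H(v_k)\preceq h_1I,\qquad J(v_k)\ge J(0)-C,\qquad\Gamma(v_k)>\epsilon.$$

*(c) If a subspace sequence reaches a point with $\|\nabla J(v_k)\|\le\epsilon$, then at least $c\,\epsilon^{-2}$ of the preceding steps lie outside $\mathcal V_{N-1}$.*

*Proof* We first define the problem. Let $1\le p\le(m-1)^2$ be an integer, to be fixed at the end. Choose a path $\nu_1,\dots,\nu_p$ of distinct interior nodes along mesh edges, ending at $\nu_p=(m-1,1)$. Such a path exists because the interior nodes can be traversed row by row from that corner. Identify $\mathbb R^2$ with $\mathbb C$, and put $w_\nu=1+u(\nu)/\sigma$ and $w_j=w_{\nu_j}$. With $\beta=10^{-4}$, define

$$\Phi_0=\sum_{j=1}^{p}\big(|w_j|^2-1\big)^2+\sum_{j=1}^{p-1}\big|w_{j+1}-\overline w_j^{\,2}\big|^2+\sum_{\nu\text{ off the path}}|w_\nu-1|^2,\qquad\Phi=\Phi_0+\beta\operatorname{Im}w_1 .$$

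The only terms that couple two nodes are $-2\operatorname{Re}(w_j^2w_{j+1})$. With $f(v)=\frac13\operatorname{Re}\big[(1+v/\sigma)^3\big]$, we have

$$\operatorname{Re}(w_j^2w_{j+1})=\operatorname{Re}(w_j^2)+\nabla f(u(\nu_j))\cdot u(\nu_{j+1}).$$

Thus $\Phi$ is admissible.

Each node occurs in at most three summands of $\Phi_0$. Hence the Hessian of $\Phi$ with respect to $u$ is bounded on $\mathcal B$, independently of $m$ and $p$. Fix $\mu>0$, also independent of $m$ and $p$, such that

$$\mu\|\nabla^2\Phi\|\le h_0\ \text{ on }\mathcal B,\qquad\gamma:=\frac{\mu\beta}{2\sigma}\le\sigma .$$

Since $\Phi=0$ at $u=0$, Lemma 6 gives a reference for which $J=J(0)+\mu\Phi$ on $\mathcal B$. The bounds on $R$, $T$, $\nabla T$ and $\nabla^2T$ give a uniform bound on $\nabla^2J$ on all of $\mathbb R^n$. The regularizer is positive-definite, so the level sets are compact. This proves (a).

Next, we confine the sequence. Let $\mathcal D=\{u:\Phi(u)\le0\}$. On this set, $(|w_1|^2-1)^2\le\beta|w_1|$, so $|w_1|\le2$. Therefore $\Phi_0\le2\beta$ and $\Phi\ge-2\beta$ on $\mathcal D$. Since $\sqrt{2\beta}<0.015$, it follows that

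$$\big||w_j|-1\big|\le0.015,\qquad\big|w_{j+1}-\overline w_j^{\,2}\big|\le0.015,\qquad\|u\|_\infty\le3\sigma. \tag{14}$$

In particular, $\mathcal D$ lies in the interior of $\mathcal B$, and $\Gamma\ge\sigma$ on $\mathcal D$.

Let $u\in\mathcal D$, $d=d_S(u)$ and $t\in[0,1]$. As long as $u+td\in\mathcal B$, relations (2) and (11) give

$$J(u+td)\le J(u)-t\,d^\top H(u)d+\frac{t^2}2h_0\|d\|^2\le J(u)-\frac{h_0}2\|td\|^2. \tag{15}$$

So the segment stays in $\mathcal D$ while it is in $\mathcal B$, and it cannot reach $\partial\mathcal B$. By induction, the whole polygon through the points of a subspace sequence lies in $\mathcal D$. This proves (b) for $\epsilon\le\epsilon_0:=\gamma/2$. Summing (15), we also obtain

$$\sum_k\|v_{k+1}-v_k\|^2\le\frac{4\mu\beta}{h_0}. \tag{16}$$

We now bound the gradient from below. The function $\Phi_0$ is invariant under the simultaneous rotations $w_j\mapsto e^{\mathrm i(-2)^{j-1}t}w_j$. Their velocity at $t=0$ is the displacement $\xi$ with $\xi(\nu_j)=\mathrm i\sigma(-2)^{j-1}w_j$ and $\xi(\nu)=0$ off the path. On $\mathcal D$, this gives

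$$\nabla J(u)^\top\xi=\mu\beta\operatorname{Re}w_1,\qquad\|\xi\|\le1.015\,\sigma\sqrt{4^p/3}<\sigma2^p.$$

Consequently,

$$u\in\mathcal D,\quad\|\nabla J(u)\|\le\gamma2^{-p}\quad\Longrightarrow\quad\operatorname{Re}w_1<\tfrac12. \tag{17}$$

It remains to count the steps needed to reach such a point. Along the polygon, let $\theta_j$ be the continuous argument of $w_j$ with initial value zero. By (14), the quotient $w_{j+1}/\overline w_j^{\,2}$ stays within $0.016$ of 1. Its continuous argument $\delta_j=\theta_{j+1}+2\theta_j$ therefore satisfies $|\delta_j|\le0.02$. Telescoping gives

$$\frac{\theta_p}{(-2)^{p-1}}=\theta_1+\sum_{j=1}^{p-1}\frac{\delta_j}{(-2)^j},\qquad\text{so}\qquad|\theta_p|\ge2^{p-1}\big(|\theta_1|-0.02\big).$$

If $\operatorname{Re}w_1<\frac12$, then $\cos\theta_1<0.51<\cos1.02$. Thus $|\theta_1|>1.02$ and $|\theta_p|\ge2^{p-1}$. Since $|w_p|\ge\frac12$ throughout, the nodal value $u(\nu_p)$ has by then traveled a distance of at least $\sigma2^{p-2}$.

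The node $\nu_p$ is the midpoint of the edge of level $N-1$ that joins the boundary points $(m-2,0)$ and $(m,2)$. Hence every element of $\mathcal V_{N-1}$ vanishes at $\nu_p$, and only steps outside $\mathcal V_{N-1}$ contribute to this distance. If there are $k_*$ such steps, the Cauchy-Schwarz inequality and (16) give

$$\sigma^24^{p-2}\le k_*\,\frac{4\mu\beta}{h_0}.$$

Finally, take $p=\lfloor\log_2(\gamma/\epsilon)\rfloor$. Since $2^{-n/2}\le\epsilon\le\gamma/2$ and $\gamma<1$, we have $1\le p\le(m-1)^2$. Moreover, $\epsilon\le\gamma2^{-p}$, so (17) applies, and $2^p>\gamma/(2\epsilon)$. We conclude that

$$k_*\ge\frac{h_0\mu\beta}{1024}\,\epsilon^{-2},$$

which proves (c). □

*Remark 5* Each iteration of the methods of [4] has at most two steps. They therefore need at least $\frac c2\epsilon^{-2}$ iterations on the finest level, however much work is done on the coarser ones. The smallest permitted mesh has $n=O(\log(1/\epsilon))$. Since $0\le\inf J\le J(0)=O(n)$, the bound of [4] is then sharp up to a logarithmic factor. Its proof uses only a lower bound for $J$ along the iterates. If $J_{low}$ is read in that way, part (b) shows that the bound is sharp up to a constant.

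*Remark 6* A weaker bound holds for methods that abandon the Gauss-Newton model. Any polygon that starts at zero and satisfies $J\le J(0)$ along its whole length stays in $\mathcal D$. Each segment changes $\theta_p$ by less than $\pi$. Such a polygon needs at least $2^{p-1}/\pi=\Omega(\epsilon^{-1})$ segments to reach $\|\nabla J\|\le\epsilon$, whatever its directions.

## 4 Conclusion

We have determined the optimal local rate of the two-step Gauss-Newton method over all choices of subspaces, assuming exact unit steps and a nonresonant spectrum. When the slowest mode is a barrier, the best second step is asymptotically worth one additional Gauss-Newton step. Otherwise, suitable subspaces can do better, in some cases with superlinear root convergence. Globally, no choice of subspaces improves the exponent in the $O(\epsilon^{-2})$ bound, even for registration problems with logarithmically many unknowns.

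The images in Theorem 3 vary on the scale of the finest mesh, and the reference depends on $\epsilon$. The construction uses exact integration and a quadratic regularizer, so it does not cover the hyperelastic model tested in [4]. Theorems 1 and 2 do apply to that model wherever their assumptions hold. It remains open whether Theorem 3 extends to it, and whether an inexpensive rule for choosing subspaces can approach $r_*$ when $r_*<\rho^2$.
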